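\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mdframed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\begin{document}
\title{\textbf{The Evaluation Complexity of Smooth Optimization\\ with Hidden Convex Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study derivative-free minimization of a smooth nonconvex function over a convex set that is revealed only through failed evaluations. When the set is known, $\mathcal{O}(n\epsilon^{-2})$ evaluations suffice to find an $\epsilon$-approximate stationary point in dimension $n$. We prove that for a hidden set the optimal number is $n^2\epsilon^{-2}$, up to logarithmic factors, when stationarity is measured at the scale of a gradient step. The lower bound holds for all randomized methods once $n$ exceeds a constant times $\log^2(1/\epsilon)$. It remains true if the objective is a known quadratic and every evaluation reports the exact constraint violation. If stationarity is measured on a ball of fixed radius, we give a finite-difference method whose leading term is again $\mathcal{O}(n\epsilon^{-2})$, and we place the optimal number of failed evaluations between $n^2\epsilon^{-1}$ and $n^3\epsilon^{-1}$, up to logarithmic factors. Our construction also determines, up to such factors, how the oracle complexity of weakly convex optimization depends on the dimension.
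\end{abstract}

\section{Introduction}

\subsection{Problem and Contributions}

This paper concerns the problem
\begin{equation}\label{eq:prob}
\text{Minimize } f(x)\quad\text{subject to } x\in\Omega,
\end{equation}
where $\Omega\subset\R^n$ is closed and convex, $\nabla f$ is $L$-Lipschitz, and derivatives are unavailable. For a radius $r>0$, stationarity of $x\in\Omega$ is measured as in \cite{CGT,DG} by
\begin{equation}\label{eq:psi}
\psi_r(x)=\frac1r\max\left\{\ip{\nabla f(x)}{x-v}\,:\,v\in\Omega,\ \|v-x\|\le r\right\}.
\end{equation}
Let $\Delta_f$ bound the initial optimality gap. Davar and Grapiglia \cite{DG} showed that their finite-difference trust-region method TRFD-S, given $L$ and any maximal radius $r\ge\epsilon/L$, reaches $\psi_r(x)\le\epsilon$ within $\mathcal{O}(nL\Delta_f\epsilon^{-2})$ evaluations. Their analysis covers relaxable convex constraints and unrelaxable bounds. Hough and Roberts \cite{HR} treat general unrelaxable convex sets through projections.

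These methods use $\Omega$ at no cost. In many simulations, however, feasibility is itself an output of the black box. In the extreme case the constraint is \emph{hidden} \cite{LW}: outside $\Omega$ the simulation simply fails. Direct search handles this case with asymptotic guarantees \cite{AD}. One can also solve each linearized subproblem from scratch with $\tO(n^2)$ membership tests \cite{LSV}, which leads to $\tO(n^2\epsilon^{-2})$ evaluations. This looks wasteful, because the set never changes and consecutive iterates are close. It is natural to hope that the constraints can be learned along the way, at a total cost such as $n^2+n\epsilon^{-2}$.

Our main result (Theorem \ref{thm:lower}) rules this out. Up to logarithmic factors, every randomized method with a polynomial budget must make
\[
\frac{n^2\Delta_f}{r\epsilon}
\]
evaluations at infeasible points. This holds even if $f$ is a known concave quadratic, and even if the black box returns the exact value of a convex measure of infeasibility at every point of $\R^n$. The dimension only has to be polylogarithmic in $\Delta_f/(r\epsilon)$. For $r=\epsilon/L$, the optimal complexity is therefore
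\[
\tilde\Theta\left(n^2L\Delta_f\epsilon^{-2}\right).
\]
Thus not knowing $\Omega$ costs a factor $n$. Whether the unknown constraint is hidden, or relaxable and quantifiable, affects only logarithmic factors.

For known sets, the bound of TRFD-S is the same for all radii. For hidden sets the radius matters: Theorem \ref{thm:upper} shows that, for fixed $r$, the cost of learning $\Omega$ is of lower order in $\epsilon$. Table \ref{tab:1} collects the bounds. For large $r$ a gap of at most a factor $n$, up to logarithms, remains in the number of failures.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Setting} & \textbf{All evaluations} & \textbf{Failures, upper} & \textbf{Failures, lower}\\ \hline
Known $\Omega$ \cite{DG} & $n\epsilon^{-2}$ & -- & --\\ \hline
Hidden $\Omega$, $r=\epsilon/L$ & $n^2\epsilon^{-2}$ & $n^2\epsilon^{-2}$ & $n^2\epsilon^{-2}$\\ \hline
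Hidden $\Omega$, $r=1$ & $n\epsilon^{-2}+n^3\epsilon^{-1}$ & $n^3\epsilon^{-1}$ & $n^2\epsilon^{-1}$\\ \hline
\end{tabular}
\caption{Bounds for $L=\Delta_f=1$, without logarithmic factors}\label{tab:1}
\end{table}

The construction also applies to the unconstrained minimization of $G$-Lipschitz, $L$-weakly convex functions. Theorem \ref{thm:weak} shows that, up to logarithmic factors,
\[
\frac{L\Delta_f}{\epsilon^2}\min\left\{n,\frac{G^2}{\epsilon^2}\right\}
\]
subgradients, or $n$ times as many function values, are necessary. Standard methods attain both bounds.

The closest lower bounds are recent. Kerger \cite{Ker}, for deterministic methods, and Zhang, Zhang, Qi and Lin \cite{ZZQL}, for randomized ones, proved that one nonsmooth \emph{convex} problem requires nearly $n^2$ exact values. Our building block, a maximum of random linear forms whose sum must be found, comes from \cite{ZZQL}, as does the idea of tracking the posterior mean of that sum. Li and Pan \cite{LP} coupled max-affine blocks to prove the dimension-free bound $L\Delta_fG^2\epsilon^{-4}$ for weakly convex functions. A bound of order $\epsilon^{-2}$ for sets accessed by projections is given in \cite{Bar}. Chain constructions, following \cite{CDHS}, use new coordinates for each link, so a chain in $\R^n$ has room for only a bounded number of blocks of cost $n^2$. Lower bounds for smooth functions in low dimension hide a long path instead \cite{Vav,BM,Fix}, but they do not give a product of powers of $n$ and $1/\epsilon$.

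The new element here is a way to place superpolynomially many convex blocks, each of nearly full dimension, in one convex set, and to force a method to solve them one after another. The order is enforced by a smooth binary counter that reuses its variables and has no spurious stationary points.

\subsection{Contents}

Section \ref{sec:2} describes the oracles and three auxiliary lemmas. The lower bounds are proved in Section \ref{sec:3}, and the finite-difference method is analyzed in Section \ref{sec:4}. Appendix \ref{app} contains the proof of a lemma on Gaussian vectors.

\subsection{Notations}

Norms are Euclidean, $B[x,r]$ is a closed ball, and $e_1,\dots,e_n$ is the canonical basis. The derivative along a vector $\xi$ is written $\partial_\xi$. The letter $C$ denotes absolute constants whose value may change, while $C_0$ and $C_1$ are fixed. The symbols $\tO$ and $\tilde\Theta$ hide powers of logarithms.

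\section{Assumptions and Auxiliary Results}\label{sec:2}

We work under two assumptions, whose constants may be given to the method.
\begin{mdframed}
\textbf{A1.} $\Omega$ is closed and convex, and $B[x_0,\rho]\subset\Omega\subset B[x_0,R]$ with $\rho>0$.\\
\textbf{A2.} On $\Omega$, the gradient $\nabla f$ is $L$-Lipschitz, $\|\nabla f\|\le G$, and $f\ge f(x_0)-\Delta_f$.
\end{mdframed}

\begin{definition}
The \emph{hidden oracle} returns $f(x)$ if $x\in\Omega$ and reports a failure otherwise. The \emph{quantified oracle} returns $f(x)$ and $\nu(x)$ at every $x\in\R^n$, where $\nu\ge0$ is an unknown convex function with $\Omega=\{\nu=0\}$.
\end{definition}

\noindent A method chooses each query, and its output, as a measurable function of the earlier replies and a random seed. Only oracle calls are counted. Our upper bound uses the hidden oracle, and our lower bound allows the stronger quantified oracle.

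\begin{remark}
The radius $r=\epsilon/L$ corresponds to the projected gradient criterion. Let $x^+$ be the projection of $x-\nabla f(x)/L$ onto $\Omega$. By the optimality condition of the projection, $\psi_{\epsilon/L}(x)\le\epsilon$ implies $L\|x^+-x\|\le\epsilon$, and $L\|x^+-x\|\le\epsilon/2$ implies $\psi_r(x^+)\le\epsilon$ for every $r$.
\end{remark}

\noindent The first lemma says that the sum of $m$ Gaussian vectors is hard to locate from observations of their maximum. It is a variant of the posterior mean estimate of \cite{ZZQL} in which only observations above a threshold are charged. A self-contained proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:game}
Let $a_1,\dots,a_m\sim N(0,I_d)$ be independent, $S=m^{-1/2}\sum_ia_i$, and $b\in\{1,d\}$. In round $k$, a deterministic player chooses $q_k\in\R^d$ and $\theta_k\in\R$ from the earlier replies. If $\max_i\ip{a_i}{q_k}\le\theta_k$, the reply is the label $0$. Otherwise the round is a \emph{hit}, and the reply is the smallest maximizing label $i$, together with $\ip{a_i}{q_k}$ if $b=1$, or with $a_i$ if $b=d$. The game ends after $Q$ rounds or just after the $K$-th hit. Then, for all $\beta>0$,
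\[
\Prob\big(|\ip{S}{q_k}|>2\beta\|q_k\|\text{ in some round}\big)\le\frac{K\,(2b+4\log(Qm+1))}{m\beta^2}+2Qe^{-\beta^2/2}.
\]
\end{lemma}

\noindent The other two lemmas are needed only in Section \ref{sec:4}. The next one solves linear subproblems over a hidden set.

\begin{lemma}\label{lem:lsv}
Suppose that A1 holds. Given $y\in\Omega$, $g\in\R^n$, $r,\epsilon>0$ and $\zeta\in(0,1)$, one can compute a point $v\in\Omega\cap B[y,r]$ which, with probability at least $1-\zeta$, minimizes $\ip{g}{\cdot}$ on this set to within $r\epsilon/4$. The number of calls to the hidden oracle is at most $Cn^2\log^C\big(2nR(1+\|g\|/\epsilon)/(\rho\zeta)\big)$.
\end{lemma}
\begin{proof}
Theorem 1 in \cite{LSV} gives the following for a convex set $X$ with $B[0,1]\subset X\subset B[0,R']$. Using $\mathcal{O}(n^2\log^C(nR'/\delta))$ membership tests, one finds with constant probability a point within distance $\delta$ of $X$ whose objective value exceeds the minimum over $X$ by at most $\delta$ times the range over $X$. Dividing this point by $1+\delta$ puts it in $X$.

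With $t=\min\{1,r/(2R)\}$, the set $\Omega\cap B[y,r]$ contains $B[y+t(x_0-y),t\rho]$. So the result applies after rescaling, with $R'=4R/\rho$ and $\delta=\epsilon/(C(\epsilon+\|g\|))$. Repeat it $\mathcal{O}(\log(2/\zeta))$ times, test each result, and return the best feasible point among them and $y$.
\end{proof}

\noindent For a convex body $P$, the universal barrier of Nesterov and Nemirovskii \cite{NN} is, up to normalization,
\[
U_P(x)=\log\int_{\R^n}\exp\Big(-\max_{v\in P}\ip{\xi}{v-x}\Big)\,d\xi,\qquad x\in\operatorname{int}P.
\]
It is smooth and convex, tends to $+\infty$ at the boundary, and decreases when $P$ grows.

\begin{lemma}\label{lem:barrier}
Let $x\in\operatorname{int}P$.\\
(a) If $P\subset B[x_0,R]$, then $U_P(x)\ge U_{B[x_0,\rho]}(x_0)-n\log(2R/\rho)$.\\
(b) If $v\in P$ and $t\in[0,\frac12]$, then $U_P(x+t(v-x))\le U_P(x)+2nt$.\\
(c) If $\ip{\nabla U_P(x)}{v-x}\ge7n$ and $P'=\operatorname{conv}(P\cup\{v\})$, then $U_{P'}(x)\le U_P(x)-\frac18$.
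\end{lemma}
\begin{proof}
Let $H(\xi)=\max_{v'\in P}\ip{\xi}{v'-x}$. Since $H$ is positively homogeneous, $\int e^{-\lambda H}=\lambda^{-n}\int e^{-H}$. Then (a) follows from $P\subset B[x,2R]$, and (b) from $P-x-t(v-x)\supset(1-t)(P-x)$.

For (c), let $\xi$ have density proportional to $e^{-H}$. Then $\E\xi=\nabla U_P(x)$, and differentiation in $\lambda$ gives $\E H(\xi)=n$. A log-concave random variable is at least its mean with probability at least $1/e$ (Gr\"unbaum's inequality, see \cite{LV}). Together with Markov's inequality, this shows that $\ip{\xi}{v-x}\ge7n$ and $H(\xi)\le6n$ both hold with probability at least $1/e-1/6>1/5$. Hence
\[
e^{U_{P'}(x)-U_P(x)}=\E\, e^{-\max\{0,\,\ip{\xi}{v-x}-H(\xi)\}}\le1-\tfrac15(1-e^{-1})\le e^{-1/8}.\qedhere
\]
\end{proof}

\section{Lower Bounds for Unknown Convex Constraints}\label{sec:3}

We build a smooth function $F$ and a convex cone $Z$ with gates $t=1,\dots,T-1$. Gate $t$ opens at points that are correlated with a random vector $w_t$. Once the earlier gates have been passed, $F$ rewards motion along another random vector $c_t$. The constraints allow this motion only if it is accompanied by motion along $w_t$. A feasible descent direction therefore exists, but it can be found only by probing the constraints.

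\subsection{A Random Family of Problems}

Fix integers $J\ge1$ and $d\ge m\ge1$, and let $T=2^J$ and $\kappa=1/16$. The variable $z$ consists of $J$ blocks
\[
z_j=(h_j,p_j,q_j)\in\R\times\R^d\times\R^d,\qquad j=0,\dots,J-1,
\]
and possibly of further coordinates $z'$, which only fill up the dimension. For $t=1,\dots,T-1$, draw independent vectors $c_t\sim N(0,I_d/d)$ and $a_{t,1},\dots,a_{t,m}\sim N(0,I_d)$. Call them the data $\mathcal{D}_t$, and set
\[
w_t=\frac1{\sqrt{md}}\sum_{i=1}^ma_{t,i}\sim N(0,I_d/d).
\]
The \emph{level} $j(t)$ is the largest $j$ such that $2^j$ divides $t$. Writing $(h,p,q)=z_{j(t)}$, define
\begin{gather*}
u_t(z)=\ip{c_t}{p},\qquad s_t(z)=\ip{w_t}{q}-\kappa\sqrt{1+\|q\|^2},\\
W_{t,i}(z)=\ip{c_t}{p}-\sqrt{m/d}\,\ip{a_{t,i}}{q}-\kappa h.
\end{gather*}
We say that $z$ \emph{opens} gate $t$ if $s_t(z)>0$. The constraints are given by
\[
V_0(z)=\max\Big\{0,\ \max_j\Big(\frac\kappa2\|(p_j,q_j)\|-\kappa h_j\Big)\Big\},\qquad V_t=\max\Big\{V_{t-1},\ \max_iW_{t,i}\Big\}.
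\]
Let $V=V_{T-1}$ and $Z=\{V=0\}$. The set $Z$ is a product of convex cones, one for each block. Averaging $W_{t,i}$ over $i$ shows that
\begin{equation}\label{eq:cone}
\|(p,q)\|\le2h\quad\text{and}\quad u_t(z)\le\ip{w_t}{q}+\kappa h\qquad\text{for all }z\in Z.
\end{equation}

To define $F$, fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\gamma\ge1$, let $\omega_\gamma(s)=\int_0^s\chi(\tau)\chi(\gamma+2-\tau)\,d\tau$. This function is nondecreasing, vanishes for $s\le0$, has slope $1$ on $[1,1+\gamma]$, and is at most $\gamma+2$. Put $E_j=36(j+1)2^j$.

We attach a function $F_I$ to each dyadic interval $I\subset[0,T]$ of length at least one. For unit intervals,
\[
F_{[t-1,t]}=-\omega_{34}(u_t+18)\quad(t<T),\qquad F_{[T-1,T]}=0.
\]
If $I$ has length $2^{j+1}$, its midpoint $t$ has level $j$. With $I_-$ and $I_+$ denoting its left and right halves, let
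\begin{equation}\label{eq:rec}
F_I=(1-\chi_t)F_{I_-}+\chi_t\,(F_{I_+}-E_j)-\omega_{2^j}(s_t),\qquad\chi_t=\chi\big(2^{-j}(s_t-1)\big).
\end{equation}
Finally,
\[
F(z)=F_{[0,T]}(z)+\frac12\sum_{j=0}^{J-1}h_j.
\]

Let $v_t$ be the vector whose block $j(t)$ equals $(1,c_t,w_t)$ and whose other coordinates vanish. Let $\mathcal{G}$ be the event that, for all $t$ and $i$,
\[
\|c_t\|^2,\ \|w_t\|^2\in[1-\kappa/4,\,1+\kappa/4],\qquad\|a_{t,i}\|\le2\sqrt d,\qquad v_t\in Z.
\]
We say that $z$ \emph{touches} gate $t$ if it opens it or if $\max_iW_{t,i}(z)>V_0(z)$. Touching a gate by chance is unlikely, and so is the failure of $\mathcal{G}$.

\begin{lemma}\label{lem:prob}
(a) A fixed point $z$ touches gate $t$ with probability at most $2m\,e^{-\kappa^2d/(8m)}$.\\
(b) $\Prob(\mathcal{G})\ge1-CT^2m\,e^{-d/(Cm)}$.
\end{lemma}
\begin{proof}
(a) Opening requires $\ip{w_t}{q}>\kappa\|q\|$, which has probability at most $e^{-\kappa^2d/2}$. If $W_{t,i}(z)>V_0(z)$, then $W_{t,i}(z)+\kappa h>\frac\kappa2\|(p,q)\|$. The left side is a centered Gaussian with variance at most $\frac md\|(p,q)\|^2$. A union bound gives (a).

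(b) Each norm condition fails with probability at most $2e^{-d/C}$. When they hold, $V_0(v_t)=0$. For $t'\ne t$, the vector $v_t$ is independent of $\mathcal{D}_{t'}$, so (a) bounds the probability that $W_{t',i}(v_t)>V_0(v_t)$ for some $i$. For $t'=t$, the norm conditions give
\[
W_{t,i}(v_t)=\|c_t\|^2-\|w_t\|^2-\kappa-\ip{\sqrt{m/d}\,a_{t,i}-w_t}{w_t}\le-\frac\kappa2-\ip{\sqrt{m/d}\,a_{t,i}-w_t}{w_t}.
\]
The vector $\sqrt{m/d}\,a_{t,i}-w_t$ is independent of $w_t$ and has law $N(0,\frac{m-1}dI_d)$. Given $w_t$ with $\|w_t\|^2\le2$, the right side is thus positive with probability at most $e^{-d/(Cm)}$. A union bound gives (b).
\end{proof}

\noindent Although $F$ varies by at least $T$, its derivatives are only polylogarithmic in $T$.

\begin{lemma}\label{lem:smooth}
There is an absolute constant $C_0\ge72$ such that, on $\mathcal{G}$ and with $\ell=C_0J^2$,
\[
-\ell T\le F_{[0,T]}\le0,\qquad\|\nabla F\|\le\ell,\qquad\|\nabla^2F\|\le\ell
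\]
everywhere. Moreover, every function in the maximum defining $V$ is $4\sqrt m$-Lipschitz.
\end{lemma}
\begin{proof}
We have $E_0=36$ and $E_{j+1}\ge2E_j+2^j+2$. By induction, $F_I$ takes values in $[-E_j,0]$ when $I$ has length $2^j$. This gives the first claim. It also shows that, in \eqref{eq:rec},
\begin{equation}\label{eq:mono}
-2E_j\le F_{I_+}-E_j-F_{I_-}\le0.
\end{equation}
Let $G_j$ and $L_j$ be the suprema of $\|\nabla F_I\|$ and $\|\nabla^2F_I\|$ over all points and all intervals of length $2^j$. Then $G_0,L_0\le C$. Since $\|\nabla s_t\|\le2$ and $\|\nabla^2s_t\|\le\kappa$, the first two derivatives of $\chi_t$ are bounded by $C2^{-j}$, and those of $\omega_{2^j}(s_t)$ by $C$. Differentiating \eqref{eq:rec} and using \eqref{eq:mono}, we get
\[
G_{j+1}\le G_j+C(j+1),\qquad L_{j+1}\le L_j+C2^{-j}G_j+C(j+1).
\]
Hence $G_J,L_J\le CJ^2$. The last claim follows from the norm conditions in $\mathcal{G}$.
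\end{proof}

\noindent The next lemma excludes approximate stationary points before the last gate.

\begin{lemma}\label{lem:descent}
Suppose that $\mathcal{G}$ holds, and let $z\in Z$ satisfy $s_{T-1}(z)<2$. Then there is a vector $\xi$, supported in one block $j$, such that
\[
z+\xi\in Z,\qquad\|\xi\|\le7,\qquad\ip{\nabla F(z)}{\xi}\le-\tfrac25,
\]
and the coordinate $h_j$ of $z+\xi$ is at most $\max\{h_j,9T\}$.
\end{lemma}
\begin{proof}
Walk down the dyadic intervals, starting from $[0,T]$. At an interval with midpoint $t$, go to the left half if $s_t(z)\le1$, go to the right half if $s_t(z)\ge1+2^{j(t)}$, and stop otherwise. When the walk moves from $I$ to $I'$, we have $\chi_t\in\{0,1\}$ and $\nabla\chi_t=0$ at $z$, so
\begin{equation}\label{eq:walk}
\nabla F_I(z)=\nabla F_{I'}(z)-\omega'_{2^{j(t)}}(s_t(z))\,\nabla s_t(z).
\end{equation}
There are two outcomes. In each we select a gate $t$, write $j=j(t)$, and consider any $\xi$ supported in block $j$ with $\partial_\xi s_t(z)\ge0$ and $\partial_\xi u_t(z)\ge0$.

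\medskip\noindent\textbf{Case I}: the walk stops at an interval $I$ with midpoint $t$.

The earlier midpoints have levels above $j$, so $\partial_\xi F_{[0,T]}=\partial_\xi F_I$ by \eqref{eq:walk}. The only integer of level $j$ in $I$ is $t$. Hence $F_{I_+}$ does not depend on block $j$, and $F_{I_-}$ depends on it only through $F_{[t-1,t]}$, which enters with a nonnegative weight. Thus $\partial_\xi F_{I_\pm}\le0$. Since $\partial_\xi\chi_t\ge0$ and $\omega'_{2^j}(s_t)=1$, \eqref{eq:rec} and \eqref{eq:mono} give
\begin{equation}\label{eq:caseI}
\partial_\xi F_{[0,T]}\le-\partial_\xi s_t.
\end{equation}

\noindent\textbf{Case II}: the walk reaches a unit interval $[t-1,t]$.

Here $t<T$, because $s_{T-1}(z)<2$. The walk turned left at the interval with midpoint $t$, so $s_t(z)\le1$. The midpoints visited have distinct levels, so \eqref{eq:walk} gives
\begin{equation}\label{eq:caseII}
\partial_\xi F_{[0,T]}\le-\omega'_{34}(u_t+18)\,\partial_\xi u_t.
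\end{equation}

We now choose $\xi$. Write $z_j=(h,p,q)$ and $\bar s=\max\{1,s_t(z)\}$, so that $\bar s\le1+2^j$ in both cases. Let block $j$ of $\xi$ be
\[
(1,c_t,w_t)-\lambda z_j,\qquad\text{where }\lambda=2/h\text{ if }h\ge8\bar s,\text{ and }\lambda=0\text{ otherwise}.
\]
Since $0\le\lambda\le1/4$, $v_t\in Z$, and $Z$ is a product of convex cones, we have $z+\xi\in Z$. By \eqref{eq:cone}, $\|\xi\|\le2+2\sqrt5\le7$. Direct differentiation gives
\begin{equation}\label{eq:rates}
\partial_\xi s_t\ge\|w_t\|^2-\kappa\|w_t\|-\lambda\ip{w_t}{q}\ge0.9-\lambda\ip{w_t}{q},\qquad\partial_\xi u_t\ge0.9-\lambda u_t.
\end{equation}

Suppose that $h\ge8\bar s$. By \eqref{eq:cone} and the definition of $s_t$, both $\ip{w_t}{q}$ and $u_t$ are at most $\bar s+\kappa+3\kappa h$. Multiplied by $\lambda$, this is at most $(1+\kappa)/4+6\kappa<0.9$. So both derivatives in \eqref{eq:rates} are nonnegative, and $\partial_\xi F_{[0,T]}\le0$. The $h$-coordinate of $\xi$ is $-1$, whence $\partial_\xi F\le-1/2$.

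Suppose that $h<8\bar s$. Then both derivatives are at least $0.9$. In Case II we also have $h<8$, so $|u_t|\le17$ and $\omega'_{34}(u_t+18)=1$. The $h$-coordinate of $\xi$ is $1$, so \eqref{eq:caseI} or \eqref{eq:caseII} gives $\partial_\xi F\le-0.9+0.5$. Finally, $h+1\le9+4T\le9T$.
\end{proof}

\subsection{The Cost of Opening the Last Gate}

We consider two oracles for the pair $(F,V)$. The oracle of type $b=1$ returns $F(z)$ and $V(z)$. The oracle of type $b=d$ also returns $\nabla F(z)$ and a subgradient of $V$, selected as follows. Let $t$ be the smallest index with $V_t(z)=V(z)$. If $t=0$, a subgradient of $V_0$ is chosen by a fixed rule. Otherwise the oracle returns $\nabla W_{t,i}$ for the smallest active $i$.

\begin{lemma}\label{lem:core}
There is an absolute constant $C_1$ with the following property. Let $\Lambda\ge\log(QTd)$ and $C_1\le m\le d/(C_1\Lambda)$. For every randomized method making at most $Q$ queries to the oracle of type $b$, there are data in $\mathcal{G}$ for which the following event has probability less than $1/2$: some query opens gate $T-1$, and at most
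\[
\frac{Tmd}{C_1(b+\Lambda)}
\]
queries lie outside $Z$.
\end{lemma}
\begin{proof}
Call this event $\mathcal{E}$. For large $C_1$, Lemma \ref{lem:prob}(b) gives $\Prob(\mathcal{G})\ge11/12$. Since $\frac12\cdot\frac{11}{12}>\frac13$, it suffices to show that $\Prob(\mathcal{E})\le1/3$ for random data and a deterministic method.

Let $F^{(t)}$ be obtained from $F$ by replacing $s_{t'}$ with $0$ for all $t'\ge t$. For $t'>t$, the interval $[t'-1,t']$ lies in the right half of the interval with midpoint $t'-1$, so it has weight zero in $F^{(t)}$. Thus $F^{(t)}$ depends only on $\mathcal{D}_1,\dots,\mathcal{D}_{t-1}$ and $c_t$. At a point that opens no gate $t'\ge t$, the functions $F$ and $F^{(t)}$ have the same value and gradient.

We simulate the method in stages $t=1,\dots,T-1$. In stage $t$, a query that does not open gate $t$ is answered using $(F^{(t)},V_t)$. A query that opens gate $t$ ends the stage and is passed, still unanswered, to stage $t+1$. The simulation halts when stage $T-1$ ends or the method stops.

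Let $\mathcal{B}$ be the event that a query answered in some stage $t$ touches a gate $t'>t$. The simulation before stage $t'$ is independent of $\mathcal{D}_{t'}$. By Lemma \ref{lem:prob}(a),
\[
\Prob(\mathcal{B})\le2QTm\,e^{-\kappa^2d/(8m)}\le1/12
\]
for large $C_1$. Outside $\mathcal{B}$, every simulated reply equals the true one, and no answered query opens gate $T-1$. Hence on $\mathcal{E}\setminus\mathcal{B}$ all stages end.

Next we bound the cost of stage $t$. Condition on $\mathcal{D}_1,\dots,\mathcal{D}_{t-1}$ and $c_t$. This determines whether the stage starts and the state of the method at that time, while the vectors $a_{t,i}$ remain independent standard Gaussians. A query with $z_{j(t)}=(h,p,q)$ can be answered from one round of the game in Lemma \ref{lem:game}, played with the vector $-q$ and the threshold
\[
\sqrt{d/m}\,\big(V_{t-1}(z)-u_t(z)+\kappa h\big).
\]
A hit means that $\max_iW_{t,i}(z)>V_{t-1}(z)\ge0$, so the query lies outside $Z$. Let the player answer all remaining queries in this way, without checking whether they open the gate. The game then reproduces the stage up to and including the choice of the query that ends it. That query satisfies $\ip{S}{q}>\kappa\sqrt d\,\|q\|$, where $S=\sqrt d\,w_t$.

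Put $K=\lceil4md/(C_1(b+\Lambda))\rceil$. Since $b+\Lambda\le2d$ and $m\ge C_1$, we have $K\le8md/(C_1(b+\Lambda))$. Call a stage \emph{cheap} if it ends after fewer than $K$ hits. By Lemma \ref{lem:game} with $\beta=\kappa\sqrt d/2$, each stage is cheap with probability at most
\[
\frac{4K(2b+4\Lambda)}{\kappa^2md}+2Qe^{-\kappa^2d/8}\le\frac18
\]
for large $C_1$. By Markov's inequality, with probability at least $3/4$ fewer than half of the $T-1$ stages are cheap. If in addition all stages end, there are more than $K(T-1)/2\ge KT/4$ hits, which is more than $\mathcal{E}$ allows. Therefore $\Prob(\mathcal{E})\le1/12+1/4=1/3$.
\end{proof}

\subsection{Worst-Case Lower Bound for Constrained Problems}

We now move $F$ into the constraints, which leaves a known objective. No attempt is made to optimize the power of the logarithm.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $L,\Delta_f,\epsilon>0$, $r\ge\epsilon/L$ and $Q\ge1$, and put
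\[
N=\frac{\Delta_f}{r\epsilon},\qquad\Lambda=\log(nQN).
\]
Suppose that $N\ge C$ and $n\ge C\Lambda^2$. Then there are a concave quadratic $f$, a point $x_0$, and constants $\rho,R,G$ with $R/\rho\le(nN)^C$ and $G\le N^C\sqrt{Lr\epsilon}$, such that the following holds.

For every randomized method making at most $Q$ calls to the quantified oracle, there is a convex function $\nu\ge0$ for which A1 and A2 hold and for which, with probability greater than $1/2$, the method either fails to return $x\in\Omega$ with $\psi_r(x)\le\epsilon$, or evaluates more than
\[
\frac{n^2\Delta_f}{C\,r\epsilon\,\Lambda^{12}}
\]
infeasible points.
\end{theorem}
\begin{proof}
Let $J$ be the largest integer with $3\cdot4000^2\,\ell^4T\le N$, where $\ell=C_0J^2$ and $T=2^J$. Let $d$ be the largest integer with $J(2d+1)\le n-1$, and let $m=\lfloor d/(C_1\Lambda)\rfloor$. Since $J\le2\Lambda$, the hypotheses give $m\ge C_1$ and $\Lambda\ge\log((Q+1)Td)$. They also give, with an absolute constant $C'$,
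\begin{equation}\label{eq:sizes}
T\ge\frac N{C'\Lambda^8},\qquad d\ge\frac n{C'\Lambda},\qquad m\ge\frac n{C'\Lambda^2}.
\end{equation}

Write $x=(z,y)\in\R^{n-1}\times\R$, and suppose that $\mathcal{G}$ holds. By Lemma \ref{lem:smooth}, the function $\Phi(z)=F(z)+\frac\ell2\|z\|^2$ is convex and has a $2\ell$-Lipschitz gradient. With $A=250\,\ell JT^2$, define
\begin{align*}
\bar f(x)&=Ay-\tfrac\ell2\|z\|^2,\\
\bar\nu(x)&=\max\Big\{V(z),\ \max_jh_j-9T,\ \|z'\|-1,\ \Phi(z)/A-y,\ y-1\Big\},
\end{align*}
and let $\bar\Omega=\{\bar\nu=0\}$. The function $\bar f$ does not depend on the data, and $\bar\nu(x)$ is computed from $F(z)$ and $V(z)$. If $z\in Z$, $\max_jh_j\le9T$ and $\|z'\|\le1$, then $|F(z)|\le\ell T$ and $\|z\|^2\le406JT^2$, so $|\Phi(z)|\le A$. In particular, on $\bar\Omega$ we have $|y|\le1$ and $\bar f(x)\ge F(z)\ge-\ell T$.

Let $z^0$ have all blocks equal to $(1,0,0)$ and $z'=0$. Choose $y^0$ so that $\bar x_0=(z^0,y^0)$ satisfies $\bar f(\bar x_0)=2\ell T$. Then $y^0\le1/2$ and $y^0-\Phi(z^0)/A\ge\ell T/A$. Every nonconstant function in the maximum defining $V$ equals $-\kappa$ at $z^0$. By Lemma \ref{lem:smooth}, it follows that
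\[
B[\bar x_0,1/(500nT)]\subset\bar\Omega\subset B[\bar x_0,25JT].
\]

Let $x=(z,y)\in\bar\Omega$ be such that $z$ does not open gate $T-1$. Take $\xi$ from Lemma \ref{lem:descent} and $\tau=1/(245\ell)$. The point $x^+=(z+\tau\xi,\,\Phi(z+\tau\xi)/A)$ lies in $\bar\Omega$ and satisfies $\|x^+-x\|\le3$. Moreover,
\begin{equation}\label{eq:lift}
\ip{\nabla\bar f(x)}{x^+-x}\le\Phi(z+\tau\xi)-\Phi(z)-\ell\tau\ip{z}{\xi}\le-\frac25\tau+49\ell\tau^2=-\frac1{1225\,\ell}.
\end{equation}

It remains to rescale. With $\eta=4000\,\ell^2\sqrt{r\epsilon/L}$, let
\[
f(x)=\frac{L\eta^2}\ell\,\bar f(x/\eta),\qquad\nu(x)=\bar\nu(x/\eta),\qquad x_0=\eta\bar x_0.
\]
Then $\nabla f$ is $L$-Lipschitz, and the initial gap is at most $3L\eta^2T\le\Delta_f$. The bounds on $R/\rho$ and $G$ follow from the inclusions above and $\|\nabla\bar f\|\le2A$ on $\bar\Omega$. Let $x\in\Omega$ be such that $x/\eta$ does not open gate $T-1$. By \eqref{eq:lift}, the convexity of $\Omega$ and $Lr\ge\epsilon$,
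\[
\psi_r(x)\ge\frac{L\eta^2}{1225\,\ell^2\max\{r,3\eta\}}>\epsilon.
\]
Thus a correct output opens gate $T-1$. Count the output as one more query and apply Lemma \ref{lem:core} with $b=1$. Queries outside $Z$ are infeasible, and by \eqref{eq:sizes} the bound in that lemma is at least $n^2N/(C\Lambda^{12})$.
\end{proof}

\subsection{Worst-Case Lower Bound for Weakly Convex Problems}

A function $f:\R^n\to\R$ is $L$-weakly convex if $f+\frac L2\|\cdot\|^2$ is convex. As in \cite{DD,LP}, call $x$ \emph{$\epsilon$-stationary} if the minimizer $\hat x$ of $f+L\|\cdot-x\|^2$ satisfies $2L\|\hat x-x\|\le\epsilon$. In that case $f$ has a subgradient of norm at most $\epsilon$ at $\hat x$. An exact penalty carries the construction over to this setting.

\begin{theorem}\label{thm:weak}
There is an absolute constant $C$ with the following property. Put $N=L\Delta_f/\epsilon^2$, $M=\min\{n,G^2/\epsilon^2\}$ and $\Lambda=4\log(nN)$, and suppose that $N\ge C$ and $M\ge C\Lambda^5$. Consider the $G$-Lipschitz, $L$-weakly convex functions on $\R^n$ with $f(0)-\inf f\le\Delta_f$. Every randomized method that returns an $\epsilon$-stationary point with probability at least $1/2$ on each of them needs, in the worst case, at least
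\[
\frac{NM}{C\Lambda^{12}}\ \text{ calls returning a value and a subgradient,}\quad\text{or}\quad\frac{nNM}{C\Lambda^{12}}\ \text{ calls returning a value only.}
\]
\end{theorem}
\begin{proof}
On $\mathcal{G}$, the function $\phi=F+32\ell\sqrt J\,V$ is $\ell$-weakly convex and $129\ell\sqrt{Jm}$-Lipschitz. With $z^0$ as in the previous proof, we have $\|z^0\|=\sqrt J$ and
\[
V(z+\tau z^0)=\max\{0,V(z)-\kappa\tau\}\qquad(\tau\ge0).
\]
So, outside $Z$, the function $\phi$ decreases along $z^0/\|z^0\|$ at rate at least $\ell$ until $Z$ is reached. Hence $\inf\phi=\inf_ZF\ge-\ell T$, while $\phi(0)\le0$. Together with Lemma \ref{lem:descent}, this also shows that all subgradients of $\phi$ have norm at least $2/35$ wherever $s_{T-1}<2$.

Let $\eta=20\ell\epsilon/L$ and $f(x)=(L\eta^2/\ell)\,\phi(x/\eta)$. If $x$ is $\epsilon$-stationary, then $\phi$ has a subgradient of norm at most $1/20$ at $\hat x/\eta$, so $s_{T-1}(\hat x/\eta)\ge2$. Since $\|x-\hat x\|/\eta\le1/40$ and $s_{T-1}$ is $2$-Lipschitz, the point $x/\eta$ opens gate $T-1$.

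The function $f$ belongs to the class if $400\ell^2T\le N$ and $2580\,\ell\sqrt{Jm}\le G/\epsilon$. Choose $J$, then $d$, then $m$ as large as possible subject to these conditions, $J(2d+1)\le n$ and $m\le d/(C_1\Lambda)$. For an absolute constant $C'$, this gives $T\ge N/(C'\Lambda^4)$, $d\ge n/(C'\Lambda)$ and $m\ge M/(C'\Lambda^5)\ge C_1$. Now count the output as a query and apply Lemma \ref{lem:core} with $Q=\lceil n^2N\rceil$, for $b=d$ and for $b=1$.
\end{proof}

\begin{remark}
Known methods attain both bounds up to logarithmic factors. The proximal point method solves $\mathcal{O}(N)$ convex subproblems, each with $\tO(n)$ subgradients or $\tO(n^2)$ values (see \cite{LSV}). The stochastic subgradient method needs $\mathcal{O}(NG^2/\epsilon^2)$ steps \cite{DD}. Applied to a slight smoothing of $f$ with the two-point estimator of \cite{Sha}, whose second moment is $\mathcal{O}(nG^2)$, it needs $\mathcal{O}(nNG^2/\epsilon^2)$ values.
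\end{remark}

\section{Finite-Difference Method for Hidden Convex Constraints}\label{sec:4}

The method below keeps a convex body $P_k$ of points known to be feasible, as in simplicial decomposition \cite{Hoh}. It takes finite-difference steps on $f+\mu U_{P_k}$, and it looks outside $P_k$ only when these steps stall. Each such search either ends the method or lowers the barrier by a constant. This is the volume argument of the center-of-gravity method, applied to the polar of $P_k$.

\bigskip
\noindent\textbf{Algorithm 1: Finite differences with an inner barrier}

\smallskip\noindent\textbf{Step 0.} Given $\epsilon>0$, $r\ge\epsilon/L$ and $\zeta\in(0,1)$, set $\mu=r\epsilon/(14n)$, $P_0=B[x_0,\rho]$ and $k:=0$.

\smallskip\noindent\textbf{Step 1.} Choose $\tau_k\in(0,\epsilon/(32nL)]$ with $x_k+\tau_ke_i\in P_k$ for all $i$, and let
\[
[g_k]_i=\frac{f(x_k+\tau_ke_i)-f(x_k)}{\tau_k},\qquad i=1,\dots,n.
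\]

\noindent\textbf{Step 2.} Let $x_{k+1}$ be the minimizer over $\operatorname{int}P_k$ of
\[
m_k(x)=\ip{g_k}{x-x_k}+L\|x-x_k\|^2+\mu U_{P_k}(x),
\]
and let $\delta_k=m_k(x_k)-m_k(x_{k+1})$.

\smallskip\noindent\textbf{Step 3.} If $\delta_k\ge\epsilon^2/(4096L)$, let $P_{k+1}=P_k$, increase $k$ by one, and return to Step 1.

\smallskip\noindent\textbf{Step 4.} Let $\tilde g_k=g_k+2L(x_{k+1}-x_k)$. Compute $v_k$ by Lemma \ref{lem:lsv} with $y=x_{k+1}$ and $g=\tilde g_k$, using failure probability $\zeta/(2i^2)$ at the $i$-th execution of this step. If $\ip{\tilde g_k}{x_{k+1}-v_k}\le r\epsilon/2$, output $x_{k+1}$. Otherwise let $P_{k+1}=\operatorname{conv}(P_k\cup\{v_k\})$, increase $k$ by one, and return to Step 1.

\bigskip
\noindent Apart from the last one, the iterations are of two kinds:
\begin{enumerate}
\item \textbf{Descent iterations} ($\mathcal{S}$), which return to Step 1 from Step 3.
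\item \textbf{Exploring iterations} ($\mathcal{X}$), which return to Step 1 from Step 4.
\end{enumerate}
By induction, $x_k\in\operatorname{int}P_k$ and $P_k\subset\Omega$, so failures occur only in Step 4. The usual forward-difference estimate gives
\begin{equation}\label{eq:fd}
\|g_k-\nabla f(x_k)\|\le\frac L2\tau_k\sqrt n\le\frac\epsilon{64\sqrt n}.
\end{equation}
The following lemma measures progress through $\Psi_k=f(x_k)+\mu U_{P_k}(x_k)$.

\begin{lemma}\label{lem:progress}
Suppose that A1 and A2 hold.\\
(a) If $k\in\mathcal{S}$, then $\Psi_k-\Psi_{k+1}\ge\epsilon^2/(8192L)$.\\
(b) If Step 4 is reached, then $\|\tilde g_k-\nabla f(x_{k+1})\|\le\epsilon/16$.\\
(c) If $k\in\mathcal{X}$, then $\Psi_k-\Psi_{k+1}\ge r\epsilon/(224n)$ and $k+1\in\mathcal{S}$.
\end{lemma}
\begin{proof}
Let $s=x_{k+1}-x_k$. By A2, \eqref{eq:fd} and Young's inequality,
\[
f(x_{k+1})\le f(x_k)+\ip{g_k}{s}+L\|s\|^2+\frac{\epsilon^2}{8192\,nL}.
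\]
Consequently,
\begin{equation}\label{eq:pot}
f(x_{k+1})+\mu U_{P_k}(x_{k+1})\le\Psi_k-\delta_k+\frac{\epsilon^2}{8192\,nL},
\end{equation}
which proves (a). By strong convexity of $m_k$, we have $\delta_k\ge L\|s\|^2$. In Step 4, therefore, $L\|s\|\le\epsilon/64$, and $\|\tilde g_k-\nabla f(x_{k+1})\|\le\epsilon/64+3L\|s\|\le\epsilon/16$. This is (b).

Let $k\in\mathcal{X}$. The optimality condition in Step 2 reads $\tilde g_k=-\mu\nabla U_{P_k}(x_{k+1})$. Thus
\[
\ip{\nabla U_{P_k}(x_{k+1})}{v_k-x_{k+1}}>\frac{r\epsilon}{2\mu}=7n.
\]
By Lemma \ref{lem:barrier}(c), \eqref{eq:pot} and $r\ge\epsilon/L$, we obtain $\Psi_k-\Psi_{k+1}\ge\mu/8-\epsilon^2/(8192nL)\ge\mu/16$.

Finally, (b) and \eqref{eq:fd} give $\ip{g_{k+1}}{x_{k+1}-v_k}\ge\frac{27}{64}r\epsilon$. Evaluate $m_{k+1}$ at $x_{k+1}+t(v_k-x_{k+1})$ with $t=\epsilon/(8Lr)\le1/8$. By Lemma \ref{lem:barrier}(b),
\[
\delta_{k+1}\ge\Big(\frac{27}{64}-\frac17\Big)tr\epsilon-Lt^2r^2\ge\frac{\epsilon^2}{64L},
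\]
so $k+1\in\mathcal{S}$.
\end{proof}

\noindent Summing these decreases bounds the number of evaluations.

\begin{theorem}\label{thm:upper}
Suppose that A1 and A2 hold, and let $\bar\Delta=\Delta_f+r\epsilon\log(2R/\rho)$. With probability at least $1-\zeta$, Algorithm 1 outputs $x\in\Omega$ with $\psi_r(x)\le\epsilon$. It makes $\mathcal{O}(nL\bar\Delta\epsilon^{-2})$ evaluations in Step 1, all of them feasible, and
\[
\tO\left(\frac{n^2\bar\Delta}{r\epsilon}\,\min\Big\{\frac{Lr}\epsilon,\ n\Big\}\right)
\]
evaluations in Step 4. The hidden logarithms involve $n$, $R/\rho$, $G/\epsilon$, $\bar\Delta/(r\epsilon)$ and $1/\zeta$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:barrier}(a), $\Psi_0-\Psi_k\le\bar\Delta$ for all $k$. Lemma \ref{lem:progress} then gives
\[
|\mathcal{S}|\le\frac{8192\,L\bar\Delta}{\epsilon^2},\qquad|\mathcal{X}|\le\min\Big\{|\mathcal{S}|,\ \frac{224\,n\bar\Delta}{r\epsilon}\Big\}.
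\]
Step 1 is executed $|\mathcal{S}|+|\mathcal{X}|+1$ times and Step 4 is executed $|\mathcal{X}|+1$ times, which yields both counts. With probability at least $1-\sum_i\zeta/(2i^2)\ge1-\zeta$, every $v_k$ has the accuracy stated in Lemma \ref{lem:lsv}. By the stopping test and Lemma \ref{lem:progress}(b), the output then satisfies $\psi_r(x)\le\epsilon/2+\epsilon/4+\epsilon/16<\epsilon$.
\end{proof}

\noindent For $r=\epsilon/L$, Theorem \ref{thm:upper} matches Theorem \ref{thm:lower} applied with $Q=\lceil n^2N\rceil$.

\begin{corollary}
Let $C$ be a sufficiently large absolute constant, $N=L\Delta_f/\epsilon^2\ge C$ and $n\ge C\log^2N$. Consider the problems satisfying A1 and A2 with $R/\rho$ and $G/\epsilon$ at most $(nN)^C$. The optimal worst-case number of evaluations for finding $x\in\Omega$ with $\psi_{\epsilon/L}(x)\le\epsilon$, with probability at least $1/2$, is
\[
n^2L\Delta_f\epsilon^{-2}
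\]
up to powers of $\log(nN)$. This holds for both the hidden and the quantified oracle.
\end{corollary}

\section{Conclusion}

When a convex feasible set must be discovered through evaluations, the bound $\mathcal{O}(n\epsilon^{-2})$ for known sets cannot be kept at the scale of a gradient step. The optimal complexity is $\tilde\Theta(n^2\epsilon^{-2})$, so in the worst case a method saves only logarithmic factors by remembering earlier subproblems or by measuring constraint violations. For a fixed radius, the leading term for known sets is recovered, and the number of failures grows only like $\epsilon^{-1}$.

Three points remain open. For large radii, the dimension factor in the number of failures lies between $n^2$ and $n^3$. The lower bounds require a polylogarithmic dimension, so they do not describe the limit $\epsilon\to0$ with $n$ fixed. Finally, Algorithm 1 assumes exact function values and exact minimization of a model containing the universal barrier, and we make no claim about its arithmetic cost or practical performance.

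\appendix
\section{Locating a Sum of Gaussian Vectors}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:game}]
After the $K$-th hit, append rounds with $q_k=0$ and $\theta_k=0$, so that there are exactly $Q$ rounds. Write $a=(a_1,\dots,a_m)\in\R^{md}$, and let $\Pi_k$ be the list of the first $k$ replies.

\medskip\noindent\textbf{The conditional law.} Fix a label sequence $\iota\in\{0,\dots,m\}^Q$ with at most $K$ nonzero entries. There are at most $(Qm+1)^K$ such sequences. Consider the experiment in which the player is given the label $\iota_k$ in round $k$, whether or not it is correct. If $\iota_k\ne0$, the player also receives the true value of $\ip{a_{\iota_k}}{q_k}$, or of $a_{\iota_k}$. The strategy is extended arbitrarily to impossible replies. Let $Y^\iota$ be the record of this experiment.

The experiment makes at most $Kb$ adaptive linear measurements, each on one vector $a_i$. After Gram--Schmidt orthogonalization, each measurement is either redundant or reveals a new coordinate of $a_i$, which is standard normal and independent of the past. Given $Y^\iota$, the law of $a$ is therefore a product $\gamma=\gamma_1\otimes\dots\otimes\gamma_m$ of standard Gaussian measures on affine subspaces. Its mean $o$ is the point of least norm in its support, and $\|o\|^2$ is the sum of the squares of the revealed coordinates. Hence
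\begin{equation}\label{eq:chi}
\E\,e^{\|o\|^2/4}\le2^{Kb/2}.
\end{equation}

The true game has label sequence $\iota$ exactly when all labels in the experiment are correct, and then $\Pi_Q=(\iota,Y^\iota)$. The label $0$ is correct if $\ip{a_i}{q_k}\le\theta_k$ for all $i$. The label $i$, with recorded value $y=\ip{a_i}{q_k}$, is correct if $y>\theta_k$, $\ip{a_{i'}}{q_k}<y$ for $i'<i$, and $\ip{a_{i'}}{q_k}\le y$ for $i'>i$. So the labels are correct exactly when $a$ lies in a product of convex sets $X=X_1\times\dots\times X_m$ determined by $(\iota,Y^\iota)$. For every measurable $\varphi\ge0$, it follows that
\begin{equation}\label{eq:bayes}
\E\,\varphi(a,\Pi_Q)=\sum_\iota\E\int_X\varphi\big(a',(\iota,Y^\iota)\big)\,d\gamma(a').
\end{equation}
Thus the law of $a$ given $\Pi_Q$ is $\gamma(\,\cdot\mid X)$, under which the vectors $a_i$ are independent. The same description holds given any $\Pi_k$.

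\medskip\noindent\textbf{The conditional mean.} Suppose that $\gamma(X)>0$. Let $\bar a$ be the mean of $\gamma(\,\cdot\mid X)$, and put $v=\bar a-o$. By Jensen's inequality,
\[
e^{\|v\|^2}\le\frac1{\gamma(X)}\int_Xe^{\ip{v}{a'-o}}\,d\gamma(a')\le\frac{e^{\|v\|^2/2}}{\gamma(X)}.
\]
Since $v\perp o$, this gives $\gamma(X)\,e^{\|\bar a\|^2/4}\le e^{\|o\|^2/4}$. By \eqref{eq:bayes} and \eqref{eq:chi}, the vector $\bar a=\E[a\mid\Pi_Q]$ of the true game satisfies $\E\,e^{\|\bar a\|^2/4}\le(Qm+1)^K2^{Kb/2}$. Applying Jensen's inequality again,
\[
\E\|\bar a\|^2\le K\,(2b+4\log(Qm+1)).
\]
For $i\ne i'$, conditional independence gives $\E\ip{\bar a_i}{\bar a_{i'}}=\E\ip{a_i}{a_{i'}}=0$. So the martingale $M_k=\E[S\mid\Pi_k]$ satisfies $\E\|M_Q\|^2=\E\|\bar a\|^2/m$. By Doob's inequality,
\begin{equation}\label{eq:doob}
\Prob\Big(\max_{k\le Q}\|M_k\|>\beta\Big)\le\frac{K\,(2b+4\log(Qm+1))}{m\beta^2}.
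\end{equation}

\noindent\textbf{The fluctuation.} By the Brascamp--Lieb inequality \cite{BL}, a linear form of unit norm has variance at most $1$ under any translate of a standard Gaussian measure conditioned on a convex set. This class of measures is closed under exponential tilting. So the logarithm of the Laplace transform of such a form has second derivative at most $1$, and the form deviates from its mean by more than $\beta$ with probability at most $2e^{-\beta^2/2}$.

Given $\Pi_{k-1}$, the quantity $\ip{S}{q_k}$ is a linear form in $a$ of norm $\|q_k\|$. Therefore
\[
\Prob\big(|\ip{S-M_{k-1}}{q_k}|>\beta\|q_k\|\big)\le2e^{-\beta^2/2}.
\]
Summing over $k$ and adding \eqref{eq:doob} proves the lemma.
\end{proof}

\end{document}
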